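# Peer Race Mechanisms: A Characterization of Robust Truthfulness for Continuous Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer Neighborhood mechanisms elicit samples of a continuous distribution using only a public prior, but they are truthful only when the belief updates of the data providers fit the mechanism. We determine what it takes to remove this requirement for Bayesian providers and a nonparametric class of Lipschitz densities. We construct a mechanism with payments in $\{0,1\}$ that is truthful for every belief consistent with the public prior. In dimension $d\ge2$ it is essentially the only option: any mechanism that is truthful on an open set of such beliefs, however small, must pay a multiple of the log density ratio in expectation, up to a term that ignores the report. We also determine the cost. Exact truthfulness requires a random number of peers, whose optimal tail is of order $n^{-1/(d+2)}$. With at most $n$ peers and incentives of fixed strength, the smallest possible worst-case gain from lying is of order $n^{-2/d}$.

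## 1 Introduction

A Center that buys measurements from self-interested Agents usually cannot check them. Peer prediction addresses this by paying each Agent according to how its report relates to the reports of its Peers. The most convenient mechanisms are *minimal*: they ask for the measurement and nothing else. For categorical data, the Peer Truth Serum is minimal and needs to know only a public prior $R$. It is truthful for a large open set of belief updates, so the Center does not need to know how any Agent reasons.

Richardson and Faltings (2023) asked for the same thing on continuous spaces. Their Peer Neighborhood mechanisms reward two reports that fall in the same bin of a random partition, and are truthful under a Partition-Expected (PE) condition on the update. For continuous updates this condition contains exact equalities, the bin edge conditions, which they satisfy by fitting the update to the mechanism. This leaves the underlying question open. Can a Center that knows only $R$ elicit continuous observations from Agents whose updates were not chosen to suit it?

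We answer this question for Bayesian Agents who believe that the true distribution $\Phi$ has a Lipschitz density $z=d\Phi/dR$, bounded above and below.

1. **Existence (Theorem 3.7).** On any compact metric space, a *Peer Race* mechanism pays $0$ or $1$, reads finitely many Peers almost surely, and is truthful for every belief. Its expected payment for the report $x$ is an affine function of $\log z(x)$.
2. **Rigidity (Theorem 4.2).** In dimension $d\ge2$, a mechanism that is truthful near a single belief must pay $c\log z(x)+g(z)$ in expectation, for almost every $x$. Apart from a null set of reports, every mechanism is therefore truthful either for all beliefs or for a nowhere dense set of them. This rigidity fails for $d=1$.
3. **Fixed numbers of Peers (Theorem 4.7).** In every dimension, a mechanism that reads boundedly many Peers is strictly truthful only on a nowhere dense set of beliefs. This applies to Peer Neighborhood mechanisms, whatever partitions they use.
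4. **Cost (Theorems 5.2 and 5.3).** The Peer Race reads more than $n$ Peers with probability $O(n^{-1/(d+2)})$, and no nontrivial mechanism that is truthful for all beliefs achieves $o(n^{-1/(d+2)})$. With a hard limit of $n$ Peers, the optimal worst-case gain from lying is $\Theta(n^{-2/d})$.

### 1.1 Related Work

Miller, Resnick, and Zeckhauser (2005) obtain truthfulness when the Center knows the Agents' posteriors. For categorical data, Faltings, Jurca, and Radanovic (2017) prove a uniqueness theorem for the Peer Truth Serum under self-predicting updates, and show that some knowledge of the prior is necessary. Frongillo and Witkowski (2017) describe minimal categorical mechanisms by power diagrams. Other mechanisms for continuous data use prediction reports (Radanovic and Faltings 2014), parametric models (Chen, Shen, and Zheng 2020; Song et al. 2026), or the entire prior over distributions (Clinton et al. 2025). The last of these papers also gives an approximately truthful version without a prior. Frongillo, Kash, and Monroe (2025) show how categorical mechanisms break down under real-valued signals.

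The logarithmic payment and the reason for its truthfulness are due to Prelec (2004). They also underlie the Logarithmic Peer Truth Serum (Radanovic and Faltings 2015). The closest predecessor of our rigidity theorem is by Cvitanić et al. (2020). They derive logarithmic equilibrium payoffs from truthfulness for all priors together with locality, smoothness and sensitivity conditions. We assume none of these three conditions, and we need truthfulness only near one belief. Our notion of robustness follows Jehiel, Meyer-ter-Vehn, and Moldovanu (2012), who prove an impossibility theorem for allocation problems with multidimensional types. Ollár and Penta (2025) develop a first-order approach to incentive compatibility under belief restrictions.

Our construction combines Bernoulli factories (Nacu and Peres 2005) with the randomized telescoping sums of Rhee and Glynn (2015). A density value has no unbiased estimator from a fixed sample (Rosenblatt 1956), which suggests using a random sample size. For finite alphabets, Aznag et al. (2026) and Robertson (2026) use random sample sizes to pay information measures without bias. To our knowledge, the local rigidity theorem, the bounded exact mechanism for continuous reports, and both optimal rates are new.

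## 2 Model

Observations lie in a compact metric space $(\Omega,\rho)$ with at least two points and diameter at most $1$. We write $B(x,r)$ for a closed ball. The *public prior* $R$ is a Borel probability measure with full support. Fix $M\ge2$. The true distribution is $\Phi=zR$ for an unknown $z$ in

$$\mathcal Z=\Big\{z:\Omega\to[1/M,M]\ :\ \int z\,dR=1,\quad |z(x)-z(y)|\le M\rho(x,y)\ \text{ for all }x,y\Big\}.$$

We give $\mathcal Z$ the supremum norm. Hölder classes of exponent $s\le1$ are included by using the metric $\rho^s$. A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior, with the Euclidean metric.

Countably many Agents draw observations independently from $\Phi$. A *belief* is a Borel probability measure $P$ on $\mathcal Z$ such that $\mathbb E_P[z(x)]=1$ for every $x$. This says that the Agent's prior for a single observation is $R$, as Richardson and Faltings also assume. Beliefs may differ between Agents and are unknown to the Center. After observing $o$, an Agent holds the posterior $P_o(dz)=z(o)P(dz)$.

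A *mechanism* receives a report $x$, draws a private random seed, and reads Peer reports $Y_1,Y_2,\dots$ one at a time. After reading $N$ of them it stops and pays $\tau\in[0,1]$. All these rules are jointly measurable. We write $\Pr_z$ and $\mathbb E_z$ when the $Y_i$ are independent with law $zR$, and require $\Pr_z(N<\infty)=1$ for every report and every $z\in\mathcal Z$. A run that never stops pays $0$.

The *score* of the mechanism is its expected payment $S(x,z)=\mathbb E_z[\tau]$. More generally, we call any bounded measurable function on $\Omega\times\mathcal Z$ a score. Results about scores therefore apply even to a Center that sees $\Phi$ exactly. Against truthful Peers, an Agent who observes $o$ and reports $x$ expects

$$V_P(o,x)=\mathbb E_P[z(o)S(x,z)].$$

The score is *truthful for $P$* if $V_P(o,o)\ge V_P(o,x)$ for all $o,x$. It is *strictly truthful for $P$* if the inequality is strict whenever $x\ne o$. If it is truthful for the belief of every Agent, then honest reporting is an equilibrium.

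## 3 Peer Race Mechanisms

### 3.1 Logarithmic Scores

**Definition 3.1.** A score is *logarithmic* if $S(x,z)=c\log z(x)+g(z)$ for a constant $c\ge0$ and a function $g$.

The next statement is Prelec's observation in our notation.

**Proposition 3.2.** *For a logarithmic score and any belief $P$,*

$$V_P(o,o)-V_P(o,x)=c\,\mathrm{KL}(P_o\,\|\,P_x)\ge0. \tag{1}$$

Indeed, the left side is $c\,\mathbb E_P[z(o)\log(z(o)/z(x))]$, and $dP_o/dP_x=z(o)/z(x)$. When $c>0$ the incentive is strict unless $P_o=P_x$. In that case no score can make both observations strictly prefer their own report. The difficulty is to pay $\log z(x)$ exactly, from finitely many Peers and with a bounded budget.

### 3.2 Races Between Neighborhoods

Fix a report $x$. Put $B_0=\Omega$ and $B_k=B(x,2^{-k})$ for $k\ge1$, and define

$$z_k=\frac{\Phi(B_k)}{R(B_k)},\qquad \delta_k=\log\frac{z_k}{z_{k-1}}.$$

Then $z_0=1$ and $\sum_{k\ge1}\delta_k=\log z(x)$. The term $\delta_k$ is small, and a race between $B_k$ and $B_{k-1}$ magnifies it.

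**Definition 3.3.** In a *level-$k$ race*, the Center reads new Peers and tosses a fair coin for each one.

- On heads, the Peer votes $+1$ if its report is in $B_k$.
- On tails, a Peer whose report is in $B_{k-1}$ votes $-1$ with probability $R(B_k)/R(B_{k-1})$.
- In all other cases the Peer abstains.

The race stops when the vote total first reaches $2^k$ or $-2^k$. Its output is $1$ in the first case and $0$ in the second.

**Lemma 3.4.** *The probability $p_k$ that a level-$k$ race outputs $1$ satisfies*

$$\log\frac{p_k}{1-p_k}=2^k\delta_k\in[-3M^2,3M^2].$$

*The race reads at most $M4^k/R(B_k)$ Peers in expectation.*

See Appendix A.1.

### 3.3 The Mechanism

We use the following published result.

**Theorem 3.5 (Nacu and Peres 2005).** *Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. There is an algorithm, called a factory for $f$, that reads independent coins of unknown bias $p\in I$ and outputs one coin of bias $f(p)$. The number $T$ of coins it reads satisfies $\Pr(T>m)\le C\lambda^m$ for some $C$ and some $\lambda<1$.*

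The constants can be taken independent of $p$. For any $\delta>0$, a small enough change in $p$ multiplies the probability of an event determined by $m$ coins by at most $(1+\delta)^m$, and $I$ is compact.

**Definition 3.6.** The *Peer Race* mechanism draws a level $k\ge1$ with probability $2^{-k}$. It feeds the outputs of independent level-$k$ races to a factory for

$$f(p)=\frac12+\frac1{12M^2}\log\frac p{1-p}\qquad\text{on }\ I=\Big\{p:\Big|\log\frac p{1-p}\Big|\le3M^2\Big\},$$

and pays the output of the factory.

**Theorem 3.7.** *The Peer Race mechanism stops almost surely and has the score*

$$S(x,z)=\frac12+\frac{\log z(x)}{12M^2}.$$

*It is truthful for every belief $P$, and an Agent who observes $o$ strictly prefers $o$ to every report $x$ with $P_x\ne P_o$.*

Appendix A.2 gives the proof. Because only two payments occur, the conclusion holds for every strictly increasing utility of money. Risk neutrality is not needed.

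### 3.4 Unbounded Payments

A Center that accepts unbounded payments needs neither the constant $M$ nor compactness.

**Proposition 3.8.** *Let $R$ have full support on a separable metric space. There is a rule with real payments, depending only on $R$ and the metric, with the following property. If $z$ is a positive density and $\log z$ has a finite Lipschitz constant $L(x,z)$ on $B(x,1/2)$, then on the report $x$ the rule stops almost surely, and*

$$\mathbb E_z[\tau]=\log z(x),\qquad \mathbb E_z|\tau|\le|\log z(x)|+2L(x,z)+2.$$

See Appendix A.3. By the calculation in (1), this rule is truthful for every belief with prior $R$ under whose posteriors the last bound is integrable. A Gaussian location model with a Gaussian prior is one example. From here on we return to the model of Section 2.

## 4 Analysis of Robustness

Truthfulness for every belief is a strong demand. One might expect simpler mechanisms to be available when the Center knows the beliefs approximately. We now test this expectation against a very weak requirement.

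**Definition 4.1.** A score is *robust at* a belief $P_0$ if it is truthful for $P_0$ and, for every finitely supported belief $Q$, there is some $\alpha\in(0,1]$ such that it is truthful for $(1-\alpha)P_0+\alpha Q$.

The weight $\alpha$ may depend on $Q$ and may be arbitrarily small. We give the set of beliefs the total variation metric. The beliefs for which a given score is truthful form a closed set, and the score is robust at every interior point of this set.

### 4.1 Two or More Dimensions

**Theorem 4.2.** *Let $\Omega$ be a convex body in $\mathbb R^d$ with $d\ge2$, and let the score $S$ be robust at some belief. Then there are $c\ge0$ and $g$ such that, for every $z\in\mathcal Z$,*

$$S(x,z)=c\log z(x)+g(z)\qquad\text{for Lebesgue-almost every }x.$$

*If $S$ is the score of a mechanism, the exceptional null set can be chosen independently of $z$.*

Appendix B.2 proves this without assuming any continuity of $S$. The idea is easiest to see for smooth scores. The Agent's first-order condition, which generalizes the bin edge conditions, reads $\mathbb E_P[z\nabla_xS]=0$. If it survives every small perturbation of $P$ that preserves the mean, then $z\nabla_xS=\Lambda(z-1)$ for a linear operator $\Lambda$. So $\Lambda(z-1)/z$ must be a gradient for every $z$. In two or more dimensions, the only linear operators with this property are multiples of $\nabla$.

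Combining the theorem with (1) gives a dichotomy.

**Corollary 4.3.** *Let $\Omega$ be a convex body of dimension at least two. For every mechanism, either the beliefs for which it is truthful form a nowhere dense set, or $V_P(o,o)\ge V_P(o,x)$ holds for all beliefs $P$ and all $o,x$ outside a single Lebesgue-null set.*

### 4.2 One Dimension

On the line, being a gradient is no restriction, and other robust scores exist.

**Proposition 4.4.** *Let $R$ be uniform on $\Omega=[0,1]$, and put $G_z(t)=\int_t^1(z(y)-1)\,dy$. The score*

$$S(x,z)=\int_0^x\frac{G_z(t)}{z(t)}\,dt$$

*is strictly truthful on a nonempty open set of beliefs and is not logarithmic.*

Uniqueness returns if we require truthfulness for all beliefs. It follows from a two-sided bound, which we state with an error term for use in Section 5.

**Lemma 4.5.** *Let $S$ be a score with values in $[0,1]$, let $o\ne x$, and let $0\le\varepsilon\le1$. Suppose that every belief $P$ satisfies $V_P(o,x)\le V_P(o,o)+\varepsilon$ and $V_P(x,o)\le V_P(x,x)+\varepsilon$. Then there is a real number $c$ such that, for all $z\in\mathcal Z$,*

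$$c\,\frac{z(o)-z(x)}{z(o)}-\eta\ \le\ S(o,z)-S(x,z)\ \le\ c\,\frac{z(o)-z(x)}{z(x)}+\eta, \tag{2}$$

*where $\eta=121M^2\sqrt\varepsilon/\rho(o,x)$.*

**Theorem 4.6.** *If $\Omega$ is connected, a score is truthful for all beliefs if and only if it is logarithmic.*

These three statements are proved in Appendix B.3.

### 4.3 Fixed Numbers of Peers

A score has *degree at most $n$* if, for each $x$, its restriction to every line segment in $\mathcal Z$ is a polynomial of degree at most $n$. This holds whenever the payment depends on at most $n$ Peers, since their joint density is $\prod_{i\le n}z(y_i)$.

**Theorem 4.7.** *Let $\Omega$ be a convex body of any dimension, and let the score $S$ have degree at most $n$. If $S$ is robust at some belief, then $S(\cdot,z)$ is almost everywhere constant for every $z$. Consequently, the beliefs for which a score of finite degree is strictly truthful form a nowhere dense set.*

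See Appendix B.4. A Peer Neighborhood mechanism reads one Peer, and its PE condition is strict truthfulness. Whenever its score is bounded, PE therefore holds only on a nowhere dense set of beliefs. This covers the extension of the Peer Truth Serum for every partition space, since $\Phi(\beta)/R(\beta)\le M$ for each bin $\beta$ of positive mass.

The theorem is consistent with the positive results of Richardson and Faltings. Their pyramid kernels are positioned to solve the first-order conditions, and their Empirical Update has an atom, which places it outside our model.

## 5 Analysis of Peer Counts

The cost of truthfulness depends on the dimension of the public prior.

**Definition 5.1.** For $d>0$, the prior $R$ is *$d$-regular* if there is $\kappa\ge1$ with $r^d/\kappa\le R(B(x,r))\le\kappa r^d$ for all $x$ and all $0<r\le1$. The *regret* and the *strength* of a mechanism are, respectively,

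$$\sup_{P,o,x}\,[V_P(o,x)-V_P(o,o)]\qquad\text{and}\qquad\sup_{P,o,x}\,[V_P(o,o)-V_P(o,x)].$$

Any prior on a convex body in $\mathbb R^d$ with a Lebesgue density bounded above and away from zero is $d$-regular. Strength is a weak measure of nontriviality, since it asks for an incentive at only one belief and one pair of reports. Some such measure is needed to exclude constant payments. In this section $R$ is $d$-regular, and constants may depend on $\Omega$, $R$ and $M$.

### 5.1 Exact Truthfulness

**Theorem 5.2.**

*(a) The Peer Race mechanism satisfies $\Pr_z(N>n)\le Cn^{-1/(d+2)}$ for all reports, all $z\in\mathcal Z$ and all $n\ge1$.*

*(b) Suppose that a mechanism is truthful for all beliefs and has positive strength. Then for some report, with Peers drawn from $R$ itself,*

$$\limsup_{n\to\infty}\ n^{1/(d+2)}\Pr(N>n)>0.$$

*On a convex body of dimension at least two, the same conclusion holds for any mechanism that is robust at one belief and strictly truthful for that belief.*

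Appendix C.2 gives the proof. In particular, the expected number of Peers is necessarily infinite.

### 5.2 Approximate Truthfulness

Stopping the Peer Race after $n$ Peers gives regret $O(n^{-1/(d+2)})$. A mechanism designed for a known $n$ does much better.

**Theorem 5.3.**

*(a) There are $C,\gamma_0>0$ such that, for all large $n$, some mechanism reads at most $n$ Peers, pays $0$ or $1$, has strength greater than $\gamma_0$, and has regret at most $Cn^{-2/d}$. Under this mechanism, $V_P(o,x)\ge V_P(o,o)$ implies that $P_o$ and $P_x$ are within $Cn^{-1/d}$ in total variation.*

*(b) For every $\gamma>0$ there is $c_\gamma>0$ such that, for all $n\ge1$, every mechanism that reads at most $n$ Peers and has strength greater than $\gamma$ has regret at least $c_\gamma n^{-2/d}$.*

See Appendix C.3. For $s$-Hölder densities with $s\le1$, the metric $\rho^s$ changes the dimension to $d/s$. The two optimal rates then become $n^{-s/(d+2s)}$ and $n^{-2s/d}$.

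## 6 Conclusion

A Center that knows the public prior can elicit continuous observations from Bayesian Agents without knowing their updates. In two or more dimensions it has essentially one way to do so, and approximate knowledge of the beliefs gives it no further options. The required score can be paid with a single binary lottery, and we have found the optimal Peer counts for both exact and approximate truthfulness.

Our results concern the truthful equilibrium and do not exclude other equilibria or collusion. They assume that the Agents' priors equal $R$. We have not optimized the dependence of the constants on $M$, which would matter in an implementation.

## Appendix A: Peer Race Mechanisms

### A.1 Races Between Neighborhoods

**Proof of Lemma 3.4.** We have $z_k\ge1/M$ and $|z_k-z(x)|\le M2^{-k}$ for all $k\ge0$. Hence $|\delta_k|\le M|z_k-z_{k-1}|\le3M^22^{-k}$.

A Peer votes $+1$ with probability $R(B_k)z_k/2$, and $-1$ with probability $R(B_k)z_{k-1}/2$. The votes therefore form a random walk with odds $e^{\delta_k}$ of stepping up. With $m=2^k$, the gambler's ruin formula gives odds $e^{m\delta_k}$ of reaching $m$ before $-m$.

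The expected number of votes is $m\tanh(m\delta_k/2)/\tanh(\delta_k/2)\le m^2$, and equals $m^2$ when $\delta_k=0$. Each Peer votes with probability at least $R(B_k)/M$. Wald's identity gives the bound on the number of Peers. ∎

### A.2 The Mechanism

**Proof of Theorem 3.7.** The function $f$ is analytic on $I$ with values in $[1/4,3/4]$, so the factory exists. By Lemma 3.4, $p_k\in I$. At every level the factory uses finitely many races, each of which is finite almost surely. The score is

$$\sum_{k\ge1}2^{-k}f(p_k)=\frac12+\frac1{12M^2}\sum_{k\ge1}\delta_k=\frac12+\frac{\log z(x)}{12M^2}.$$

The incentive claims follow from (1). ∎

### A.3 Unbounded Payments

**Proof of Proposition 3.8.** Let $J$ be the number of Peers read up to and including the first one in $B_k$. The variable $\sum_{1\le j<J}1/j$ has mean $-\log\Phi(B_k)$ and variance at most $\pi^2/6$ (DeGroot 1959; van Opheusden, Acerbi, and Ma 2020). So $-\sum_{1\le j<J}1/j-\log R(B_k)$ is an unbiased estimate of $\log z_k$.

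Average $4^k$ independent estimates of $\log z_k$, and subtract the average of $4^k$ further estimates of $\log z_{k-1}$. The result $\hat\delta_k$ has mean $\delta_k$ and standard deviation at most $2\cdot2^{-k}$. Draw $k\ge1$ with probability $2^{-k}$ and pay $2^k\hat\delta_k$. Then $\mathbb E_z|\tau|\le\sum_k|\delta_k|+2$.

For $k\ge1$ we have $|\log z_k-\log z(x)|\le L(x,z)2^{-k}$, so $\sum_k|\delta_k|\le|\log z(x)|+2L(x,z)$. Fubini's theorem now gives $\mathbb E_z[\tau]=\sum_k\delta_k=\log z(x)$. ∎

## Appendix B: Analysis of Robustness

### B.1 Duality and First-Order Conditions

Let $W$ be the space of Lipschitz functions on $\Omega$ with $R$-mean zero, and let $\|u\|$ be the Lipschitz constant of $u$. Then $\sup|u|\le\|u\|$. Put $W_0=\{u\in W:\|u\|\le1/2\}$. Since $M\ge2$,

$$1+W_0\ \subset\ \mathcal Z\ \subset\ 1+2M\,W_0.$$

**Lemma B.1.** *If $F:\mathcal Z\to\mathbb R$ satisfies $\mathbb E_QF\ge0$ for every finitely supported belief $Q$, then there is a linear map $A:W\to\mathbb R$ with $F(z)\ge A(z-1)$ on $\mathcal Z$. If $\mathbb E_QF=0$ for all such $Q$, then $F(z)=A(z-1)$.*

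*Proof.* Let $p(u)$ be the infimum of $\sum_ia_iF(z_i)$ over finite families with $a_i\ge0$, $z_i\in\mathcal Z$ and $\sum_ia_i(z_i-1)=u$. Every $u\in W$ has such a representation. A representation of $0$ is a multiple of a belief, so $p(0)=0$. Joining a representation of $u$ to a fixed representation of $-u$ shows that $p(u)>-\infty$.

Thus $p$ is finite and sublinear. The Hahn–Banach theorem gives a linear $A\le p$, and $p(z-1)\le F(z)$.

In the second case, apply the same argument to $-F$ to get a linear $A'$ with $A(z-1)\le F(z)\le A'(z-1)$. Since $A\le A'$ on the symmetric set $W_0$, the two maps are equal. ∎

Now let $\Omega$ be a convex body. Let $\mathcal T$ be the space of Lipschitz functions with compact support in its interior $\Omega^\circ$. Unmarked integrals are with respect to Lebesgue measure.

**Lemma B.2.** *Suppose that $S$ is robust at a belief. For each $i\le d$ there is a bilinear form $\Lambda_i(u)[\psi]$ on $W\times\mathcal T$, continuous in $\psi$ for the $W^{1,1}$ norm, such that*

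$$-\int S(x,z)\,\partial_i\psi(x)\,dx=\Lambda_i(z-1)[\psi/z]\qquad(z\in\mathcal Z,\ \psi\in\mathcal T). \tag{3}$$

*In particular, whenever $tu\in W_0$,*

$$-\int S(x,1+tu)\,\partial_i\psi(x)\,dx=\sum_{k\ge0}(-1)^kt^{k+1}\Lambda_i(u)[u^k\psi]. \tag{4}$$

*Proof.* Fix $i$ and $\psi$, and put $F(z)=-\int S(x,z)\,\partial_i(z\psi)(x)\,dx$. We first show that $\mathbb E_PF=0$ whenever $S$ is truthful for $P$, by an envelope argument (compare Milgrom and Segal 2002).

The functions $V_P(\cdot,x)$ have the common Lipschitz constant $M\sup|S|$. So $U(o)=V_P(o,o)=\max_xV_P(o,x)$ is Lipschitz. By the theorems of Rademacher and Fubini, for almost every $o\in\Omega^\circ$ the derivative $\partial_iU(o)$ exists and $\partial_iz(o)$ exists for $P$-almost every $z$.

At such a point, dominated convergence lets us differentiate $V_P(\cdot,o)$ under the expectation. The nonnegative function $U-V_P(\cdot,o)$ vanishes at $o$, so

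$$\partial_iU(o)=\mathbb E_P[\partial_iz(o)\,S(o,z)].$$

It follows that

$$0=\int\partial_i(U\psi)=\int\mathbb E_P\big[S(o,z)\,\partial_i(z\psi)(o)\big]\,do=-\mathbb E_PF.$$

Applying this to $P_0$ and to $(1-\alpha)P_0+\alpha Q$ gives $\mathbb E_QF=0$ for every finitely supported belief $Q$. By Lemma B.1, $F(1+u)$ extends to a linear function of $u\in W$, which we call $\Lambda_i(u)[\psi]$.

For $u\in W_0$, the formula for $F$ shows that this is linear and $W^{1,1}$-continuous in $\psi$. The same then holds for all $u$ by scaling. Replacing $\psi$ by $\psi/z$ gives (3). The series $\psi/(1+tu)=\sum_k(-tu)^k\psi$ converges in $W^{1,1}$, which gives (4). ∎

### B.2 Two or More Dimensions

**Proof of Theorem 4.2.** Smooth compactly supported functions are dense in $\mathcal T$ for the $W^{1,1}$ norm, so they determine each $\Lambda_i(u)$.

Fix $i\ne j$ and $\varphi\in C_c^\infty(\Omega^\circ)$. Apply (4) with index $i$ and $\psi=\partial_j\varphi$, and then with index $j$ and $\psi=\partial_i\varphi$. The left sides agree. Comparing the coefficients of $t$ gives

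$$\Lambda_i(u)[\partial_j\varphi]=\Lambda_j(u)[\partial_i\varphi]. \tag{5}$$

Comparing the coefficients of $t^2$ shows that the bilinear form

$$\Gamma(u,v)=\Lambda_i(u)[v\,\partial_j\varphi]-\Lambda_j(u)[v\,\partial_i\varphi]$$

satisfies $\Gamma(u,u)=0$ on $W$. Hence $\Gamma(u,v)=-\Gamma(v,u)$.

Let $e_j\in W$ be the $j$-th coordinate function minus its $R$-mean. Using $e_j\varphi$ and $e_i\varphi$ in place of $\varphi$ in (5) gives

$$\Gamma(u,e_j)=-\Lambda_i(u)[\varphi],\qquad\Gamma(u,e_i)=\Lambda_j(u)[\varphi]. \tag{6}$$

Since $\varphi$ is arbitrary, we can draw three conclusions.

- From $\Gamma(e_j,e_j)=0$ we get $\Lambda_i(e_j)=0$.
- From $-\Gamma(e_i,e_j)=\Gamma(e_j,e_i)$ we get $\Lambda_i(e_i)=\Lambda_j(e_j)$.
- From (5) with $u=e_j$ we then get $\Lambda_j(e_j)[\partial_i\varphi]=0$.

So $\Lambda_j(e_j)$ is one distribution, independent of $j$. All its partial derivatives vanish, because $d\ge2$ provides some $j\ne i$ for every $i$. As $\Omega^\circ$ is connected, there is a constant $c$ with $\Lambda_j(e_j)[\psi]=c\int\psi$ for all $\psi\in\mathcal T$.

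For any $u\in W$, equation (6) and antisymmetry now give

$$\Lambda_i(u)[\varphi]=\Gamma(e_j,u)=-c\int u\,\partial_i\varphi=c\int\varphi\,\partial_iu.$$

By density, $\Lambda_i(u)[\psi]=c\int\psi\,\partial_iu$ on $\mathcal T$. Substituting in (3),

$$-\int S(x,z)\,\partial_i\psi\,dx=c\int\psi\,\partial_i\log z.$$

Thus $S(\cdot,z)-c\log z$ has zero weak gradient, and it equals a constant $g(z)$ almost everywhere.

To find the sign of $c$, let $Q$ be uniform on the two densities $1\pm e_1/2$, and let $P$ be the corresponding mixture from Definition 4.1. By Fubini's theorem, $V_P(o,o)-V_P(o,x)=c\,\mathrm{KL}(P_o\|P_x)$ for almost every pair $(o,x)$. The divergence is positive when $o$ and $x$ have different first coordinates, so $c\ge0$.

Finally, let $S$ come from a mechanism. Coupling the first $n$ Peers gives

$$|S(x,z)-S(x,z')|\le\Pr\nolimits_z(N>n)+n\sup|z-z'|,$$

so $S(x,\cdot)$ is continuous for each $x$. Take a countable dense subset of $\mathcal Z$. Outside one null set, $S(x,z)-c\log z(x)$ is independent of $x$ for every $z$ in this subset. By continuity it is independent of $x$ there for every $z\in\mathcal Z$. ∎

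### B.3 One Dimension

**Proof of Proposition 4.4.** Every belief satisfies $\mathbb E_P[G_z(x)]=0$. So for $0<x<1$ and $x\ne o$,

$$\partial_xV_P(o,x)=(o-x)\,x(1-x)\,\mathbb E_P[\xi],\qquad \xi(z)=\frac{z(o)-z(x)}{o-x}\cdot\frac{G_z(x)}{x(1-x)}\cdot\frac1{z(x)}.$$

We have $|G_z(x)|\le M\min(x,1-x)\le2Mx(1-x)$, and hence $|\xi|\le2M^3$.

Let $P_0$ be uniform on the densities $z_\pm(t)=1\pm(t-\frac12)$. Then $G_{z_\pm}(x)=\pm x(1-x)/2$, so $\mathbb E_{P_0}[\xi]=\frac12\mathbb E_{P_0}[1/z(x)]\ge\frac12$. Every belief at distance less than $1/(8M^3)$ from $P_0$ therefore has $\mathbb E_P[\xi]>0$. For such a belief, $V_P(o,\cdot)$ strictly increases up to $o$ and strictly decreases after it.

A logarithmic score would require $G_z=cz'$, which fails for $z_+$. ∎

**Proof of Lemma 4.5.** Put $D(z)=S(o,z)-S(x,z)$, $r=\rho(o,x)$ and $\ell(u)=u(o)-u(x)$. Apply Lemma B.1 to $z(o)D(z)+\varepsilon$ and to $\varepsilon-z(x)D(z)$. We obtain linear maps $A,A'$ such that, whenever $1+u\in\mathcal Z$,

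$$\frac{A(u)-\varepsilon}{1+u(o)}\le D(1+u)\le\frac{A'(u)+\varepsilon}{1+u(x)}. \tag{7}$$

Since $|D|\le1$ and $W_0$ is symmetric, $|A|$ and $|A'|$ are at most $5/2$ on $W_0$.

Let $u\in W_0$ and $0<t\le1$. Cross-multiplying the outer terms of (7) at $tu$ and at $-tu$ gives

$$t\,|A(u)-A'(u)|+t^2\big(A(u)u(x)-A'(u)u(o)\big)\le3\varepsilon. \tag{8}$$

Take $t=\sqrt\varepsilon$, or let $t\to0$ if $\varepsilon=0$. This gives $|A-A'|\le6\sqrt\varepsilon$ on $W_0$.

The bracket in (8) equals $-A(u)\ell(u)+(A(u)-A'(u))u(o)$, and $|u(o)|\le1$. So taking $t=1$ gives

$$A(u)\ell(u)\ge-3\varepsilon\qquad(u\in W_0). \tag{9}$$

Let $w\in W_0$ be $\rho(\cdot,x)/2$ minus its $R$-mean, so that $\ell(w)=r/2$. Define $c=2A(w)/r$. For $u\in W_0$ we have $|\ell(u)|\le r/2$, so

$$v=\tfrac12\Big(u-\frac{2\ell(u)}r\,w\Big)$$

lies in $W_0$. It satisfies $\ell(v)=0$ and $A(u)-c\ell(u)=2A(v)$. Applying (9) to $(tw\pm v)/2$ gives

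$$|A(v)|\le tA(w)+\frac{24\varepsilon}{tr}.$$

Again take $t=\sqrt\varepsilon$, or let $t\to0$, to get $|A(v)|\le27\sqrt\varepsilon/r$.

Both $A$ and $A'$ are therefore within $60\sqrt\varepsilon/r$ of $c\ell$ on $W_0$, and within $120M\sqrt\varepsilon/r$ of it on $\mathcal Z-1$. Substituting in (7) and using $z\ge1/M$ proves (2). ∎

**Proof of Theorem 4.6.** One direction is Proposition 3.2. For the other, rescale $S$ to take values in $[0,1]$. Lemma 4.5 gives (2) with $\eta=0$ and a constant $c_{ox}$ for every pair $o\ne x$. Comparing the two sides of (2) at a density with $z(o)\ne z(x)$ shows that $c_{ox}\ge0$. It also follows from (2) that, for $u\in W$,

$$\lim_{t\downarrow0}\frac{S(o,1+tu)-S(x,1+tu)}t=c_{ox}\,(u(o)-u(x)).$$

Hence $c_{ox}=c_{xo}$, and for distinct $o,x,y$,

$$c_{ox}(u(o)-u(x))+c_{xy}(u(x)-u(y))=c_{oy}(u(o)-u(y)).$$

Choosing $u$ with $u(x)=u(y)\ne u(o)$ gives $c_{ox}=c_{oy}$. So all the constants have one value $c$.

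Fix $z$. By (2), $S(x,z)=\sigma(z(x))$ for a function $\sigma$ on $z(\Omega)$, and

$$c\,\frac{a-b}a\le\sigma(a)-\sigma(b)\le c\,\frac{a-b}b.$$

The set $z(\Omega)$ is a point or an interval, since $\Omega$ is connected. On an interval these inequalities give $\sigma'(a)=c/a$. In either case $\sigma(a)-c\log a$ is constant. ∎

### B.4 Fixed Numbers of Peers

**Proof of Theorem 4.7.** The left side of (4) is a polynomial in $t$ of degree at most $n$. Its coefficient of $t^{n+1}$ vanishes, so $\Lambda_i(u)[u^n\psi]=0$ for all $u\in W$ and $\psi\in\mathcal T$. It follows that $\Lambda_i(u)$ vanishes on every test function whose support lies in $\{u\ne0\}$.

Given $u\in W$ and $y\in\Omega^\circ$, choose $v\in W$ with $v(y)\ne0$ and $u(y)+v(y)\ne0$. A suitable multiple of $\rho(\cdot,y)-\int\rho(\cdot,y)\,dR$ will do. Then $\Lambda_i(u)=\Lambda_i(u+v)-\Lambda_i(v)$ vanishes near $y$. A partition of unity gives $\Lambda_i(u)=0$. By (3), $S(\cdot,z)$ has zero weak gradient and is almost everywhere constant.

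For the last claim, consider the closed set of beliefs for which $S$ is truthful. If its interior is empty, it is nowhere dense and we are done. Otherwise $S$ is robust at some belief. Then the first claim and Fubini's theorem give $V_P(o,o)=V_P(o,x)$ for every $P$ and almost every $(o,x)$, so $S$ is strictly truthful for no belief. ∎

## Appendix C: Analysis of Peer Counts

### C.1 Nearby Distributions

Both lower bounds use the two-point method of nonparametric statistics. We need a version that allows a random sample size. Its proof uses the truncation argument of Lenglart (1977). Let $N_y$ be the number of Peers read on the report $y$. In Appendix C, $\Pr$ and $\mathbb E$ without a subscript refer to Peers drawn from $R$.

**Lemma C.1.** *Let $u\in W_0$, and let $\chi>0$ satisfy $\int u^2\,dR\le\chi^2$. Then every mechanism satisfies*

$$|S(y,1+u)-S(y,1)|\le6\,\mathbb E\min\big(1,\chi\sqrt{N_y}\big).$$

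*Proof.* Write $N=N_y$ and $L=\prod_{i\le N}(1+u(Y_i))$. The mechanism stops almost surely under both distributions, so $\mathbb EL=1$ and $S(y,1+u)=\mathbb E[\tau L]$. Since $0\le\tau\le1$, the left side of the claim is at most $\mathbb E(1-L)_+$.

Put $X_m=\sum_{i\le m}u(Y_i)$ and $J_m=\sum_{i\le m}u(Y_i)^2$. We have $1-L\le-\log L$, and $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. Therefore

$$(1-L)_+\le\min(1,|X_N|)+\min(1,J_N).$$

Let $T=\chi\sqrt N$. For $a>0$ put $m=\lfloor a^2/\chi^2\rfloor$, so that $N>m$ exactly when $T>a$. Optional stopping gives

$$\mathbb E[X_{N\wedge m}^2]=\mathbb E[J_{N\wedge m}]\le\mathbb E\min(T^2,a^2).$$

By Chebyshev's inequality,

$$\Pr(|X_N|>a)\le\Pr(T>a)+a^{-2}\,\mathbb E\min(T^2,a^2)\le2\,\mathbb E\min(1,T^2/a^2).$$

Integrating over $a\in(0,1)$ gives $\mathbb E\min(1,|X_N|)\le4\,\mathbb E\min(1,T)$. Taking $a=1$ in the optional stopping bound gives

$$\mathbb E\min(1,J_N)\le\Pr(T>1)+\mathbb E\min(T^2,1)\le2\,\mathbb E\min(1,T).$$

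Adding the two estimates proves the lemma. ∎

**Lemma C.2.** *Suppose that the score of a mechanism satisfies (2) for some $o\ne x$, $c$ and $\eta$. Then for $0<h\le\rho(o,x)$,*

$$\frac{|c|\,h}3-2\eta\ \le\ 6\sum_{y\in\{o,x\}}\mathbb E\min\Big(1,\sqrt{\kappa h^{d+2}N_y}\Big). \tag{10}$$

*Proof.* Let $u$ be the function $\frac12(h-\rho(\cdot,o))_+$ minus its $R$-mean. Then $u\in W_0$, $u(o)-u(x)=h/2$, and $\int u^2\,dR\le\kappa h^{d+2}$.

Put $D(z)=S(o,z)-S(x,z)$. By (2), $|D(1)|\le\eta$. Since $1+u\le3/2$, we also have $|D(1+u)|\ge|c|h/3-\eta$. Here we use the lower bound in (2) if $c\ge0$ and the upper bound if $c<0$. Now apply Lemma C.1 to both reports. ∎

### C.2 Exact Truthfulness

**Proof of Theorem 5.2.** (a) The expected number of races used by the factory is bounded uniformly on $I$. Lemma 3.4, Wald's identity and $d$-regularity give $\mathbb E_z[N\mid k]\le C2^{k(d+2)}$. By Markov's inequality,

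$$\Pr\nolimits_z(N>n)\le\sum_{k\ge1}2^{-k}\min\big(1,C2^{k(d+2)}/n\big).$$

Split the sum where $2^k$ passes $n^{1/(d+2)}$. Each part is bounded by a geometric series with sum $O(n^{-1/(d+2)})$.

(b) Under either hypothesis, some pair $o\ne x$ satisfies (2) with $\eta=0$ and $c\ne0$. Under the first, apply Lemma 4.5 to a pair with a strict incentive. Its constant is nonzero, since otherwise $S(o,\cdot)=S(x,\cdot)$. Under the second, take $o$ and $x$ outside the null set of Theorem 4.2. Strict truthfulness forces $c>0$, and (2) follows from $1-1/q\le\log q\le q-1$.

Put $\beta=1/(d+2)$ and $m=1/(\kappa h^{d+2})$. Then (10) says that, for all large $m$,

$$\frac{|c|}{18\kappa^\beta}\le\sum_{y\in\{o,x\}}\int_0^1m^\beta\Pr(N_y>ma^2)\,da.$$

Suppose that both tails were $o(n^{-\beta})$. The integrands would tend to zero pointwise as $m\to\infty$. They would also be bounded by a multiple of $a^{-2\beta}$, which is integrable because $2\beta<1$. Dominated convergence gives a contradiction. ∎

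### C.3 Approximate Truthfulness

**Proof of Theorem 5.3(a).** Write $\bar z_r(x)=\Phi(B(x,r))/R(B(x,r))$. To toss an *$r$-coin* for the report $x$, read a Poisson number of new Peers with mean $1/R(B(x,r))$, and output $1$ if none of them lies in $B(x,r)$. The bias of this coin is $\exp(-\bar z_r(x))$, which belongs to $I'=[e^{-M},e^{-1/M}]$.

Let $\phi(p)=\log(-\log p)$. Define analytic functions $a_0,a_1,a_2$ on $(0,1)$ by

$$\sum_{j=0}^2a_j(q)\,p^j=\phi(q)+\phi'(q)(p-q)+\tfrac12\phi''(q)(p-q)^2,$$

and put $K=\max_j\max_{I'}|a_j|$. Set $h=(8\kappa/n)^{1/d}$ and $H=h^{2/3}$, with $n$ large enough that $h\le1$. The mechanism runs as follows.

1. Choose $j\in\{0,1,2\}$ uniformly, and toss $j$ independent $h$-coins.
2. If all of them show $1$, feed $H$-coins to a factory for $\frac12+a_j/(4K)$ on $I'$, and pay its output. Otherwise pay a fair coin.
3. If more than $n$ Peers would be needed, stop and pay $0$.

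Let $p$ and $q$ be the biases of the $h$-coin and the $H$-coin. Then $|p-q|\le2MH$. Without step 3, Taylor's theorem shows that the expected payment is

$$\frac12+\frac1{12K}\sum_ja_j(q)p^j=\frac12+\frac{\phi(p)}{12K}+O(H^3).$$

Step 3 rarely applies. The factory uses more than $n^{1/4}$ coins with probability $O(\lambda^{n^{1/4}})$. The total number of Peers needed for two $h$-coins and $\lfloor n^{1/4}\rfloor$ $H$-coins is Poisson with mean at most $n/4+O(n^{11/12})$, so it exceeds $n$ with probability exponentially small in $n$. Since $H^3=h^2$, we obtain, with $b=1/(12K)$ and uniformly in $x$ and $z$,

$$S(x,z)=\tfrac12+b\log\bar z_h(x)+O(h^2).$$

For any belief $P$, the measure $\bar P_x(dz)=\bar z_h(x)P(dz)$ is a probability measure, and

$$V_P(o,o)-V_P(o,x)=b\,\mathrm{KL}(P_o\|\bar P_x)-b\,\mathrm{KL}(P_o\|\bar P_o)+O(h^2).$$

The second divergence is at most the corresponding $\chi^2$ divergence,

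$$\mathbb E_P\Big[\frac{(z(o)-\bar z_h(o))^2}{\bar z_h(o)}\Big]\le M^3h^2.$$

Hence

$$V_P(o,o)-V_P(o,x)=b\,\mathrm{KL}(P_o\|\bar P_x)+O(h^2),$$

and the regret is $O(h^2)=O(n^{-2/d})$.

If the left side is at most zero, Pinsker's inequality puts $P_o$ within $O(h)$ of $\bar P_x$ in total variation. In turn, $\bar P_x$ is within $Mh$ of $P_x$.

For the strength, take $P$ uniform on $1\pm u$, where $u\in W_0$ and $u(o)\ne u(x)$. As $n\to\infty$, the left side tends to $b\,\mathrm{KL}(P_o\|P_x)>0$. ∎

**Proof of Theorem 5.3(b).** It suffices to treat large $n$, since a mechanism that reads at most $n$ Peers also meets any larger limit. Let $\varepsilon$ be the regret. We may assume that $\varepsilon$ is below any fixed positive constant depending on $\gamma$ and $M$, since otherwise there is nothing to prove. In particular, assume $\varepsilon\le\gamma/2$.

Choose $P,o,x$ such that $D(z)=S(o,z)-S(x,z)$ satisfies $\mathbb E_P[z(o)D]\ge\gamma$. The regret bound gives $\mathbb E_P[z(x)D]\le\varepsilon$. With $r=\rho(o,x)$,

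$$\gamma/2\le\mathbb E_P[(z(o)-z(x))D]\le Mr\sup|D|.$$

Both $r$ and $\sup|D|$ are at most $1$, so both are at least $\gamma/(2M)$.

Lemma 4.5 therefore gives (2) with $\eta\le242M^3\sqrt\varepsilon/\gamma$, and we may assume $\eta\le\gamma/(4M)$. From (2) we have $\sup|D|\le M^2|c|+\eta$. It follows that $|c|\ge c_0$, where $c_0=\gamma/(4M^3)$.

Choose $h$ so that $\sqrt{\kappa nh^d}=c_0/72$. For large $n$ we have $h\le\gamma/(2M)\le r$. Then (10) gives

$$\frac{c_0h}3-2\eta\le12h\sqrt{\kappa nh^d}=\frac{c_0h}6,$$

so $\eta\ge c_0h/12$. Comparing this with the upper bound on $\eta$,

$$\varepsilon\ge\Big(\frac{\gamma c_0}{2904M^3}\Big)^2\Big(\frac{c_0^2}{72^2\kappa n}\Big)^{2/d},$$

which is the claimed bound. ∎
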